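# Beyond Balanced Modes: Shattering is the Only Obstruction to Sampling Well-Specified Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for sampling a multi-modal distribution by tempering require that no mode become too rare along the way. For worst-case targets some such condition is needed, since perturbed mixtures of two gaussians with different variances require exponentially many queries. We show that the condition can be dropped for Bayesian posteriors, the distributions that motivate the problem, when the data are drawn from the model.

Reveal the data a little at a time, and fix any reversible Markov chain for each intermediate posterior. We prove that sequential Monte Carlo samples the final posterior in polynomial time unless some intermediate posterior is *shattered*: a non-negligible part of its mass lies in sets of super-polynomially small mass and conductance. We assume no warm start, no lower bound on the weights of the modes, and no mixing inside the modes. Thus average-case hardness of posterior sampling implies shattering, for every efficiently implementable chain. For identifiable models we also prove a converse for this algorithm.

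As an application, we sample the posterior of a noisy linear inverse problem whose prior is an unknown mixture of $k$ log-concave distributions with unrelated shapes and weights. The running time is polynomial, and linear in $k$. The same task takes exponentially many queries for worst-case data, even when $k=2$.

## 1 Introduction

A Bayesian model is used by sampling from its posterior. This is well understood when the posterior is log-concave, but posteriors of latent-variable and generative models often have several modes. With these posteriors in mind, Ge, Lee and Risteski [GLR17] proved that simulated tempering samples a mixture of equal-variance gaussians in polynomial time from oracle access to its log-density.

Equal variances keep the modes *balanced*: each has non-negligible weight at every temperature. Otherwise a mode can be exponentially light at high temperature and dominant at low temperature, and then tempering does not find it [WSH09b]. For perturbed mixtures of two gaussians, no black-box algorithm does [GLR18]. Some form of balance has remained in later guarantees for multi-modal targets; see the discussion in [KLV24]. It is a serious restriction, since nothing makes the modes of a posterior have comparable volumes.

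Statistical physics suggests a different picture for random instances. There, hardness is associated with *shattering*, in which the distribution breaks into exponentially many tiny, poorly connected clusters [AC08, ZK16]. Shattering is known to defeat certain classes of algorithms [AMS23]. If it were the only obstruction, then a few unbalanced modes would be harmless.

We prove that it is the only obstruction for well-specified Bayesian models. The reason is that the posterior is a martingale in the data. A mode of weight $w$ contains the true parameter with probability exactly $w$. Light modes can therefore be ignored, unless there are so many that their total weight is significant.

### 1.1 Our results

A parameter $\theta$ is drawn from a prior $p_0$, and observations $y_1,\dots,y_n$ are drawn from the model given $\theta$. Let $p_t$ be the posterior given $y_1,\dots,y_t$. We can sample from the prior, evaluate the likelihood of each observation, and run a reversible chain $P_t$ with stationary distribution $p_t$, such as Metropolis or Glauber dynamics.

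Call a set a *$(k,\phi)$-trap* if its mass is less than $1/k$ and its conductance is less than $\phi$. The *shattered mass* $\mathrm{sh}_{k,\phi}(p,P)$ is the largest mass that can be covered by disjoint traps.

**Theorem 1.1 (main, informal).** *Consider any Bayesian model with observations from an alphabet of size $A$, and any reversible chains $P_t$. For all $k,\phi,\varepsilon$, sequential Monte Carlo with $\mathrm{poly}(n,A,k,1/\phi,1/\varepsilon)$ oracle calls outputs a sample whose law $q$, given the data, satisfies*
$$\mathbb E\,\mathrm{TV}(q,p_n)\le \varepsilon+64\sum_{t=1}^n\mathbb E\,\mathrm{sh}_{k,\phi}(p_t,P_t).$$

There is no structural hypothesis on the model. If each chain has at most $K$ disjoint sets of conductance below $\phi$, then each shattered mass is at most $K/k$, whatever the weights of those sets. The modes may appear, split and merge as data arrive. The formal statement, Theorem 3.1, also covers continuous observations.

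In the contrapositive, the theorem describes every hard inference problem with a samplable prior and a tractable likelihood. If the posterior cannot be sampled in polynomial time on average, then it shatters at some time, for every efficient chain (Corollary 3.2). Conversely, for identifiable models and Metropolis chains, shattering makes the algorithm lose track of the marginal likelihood (Theorem 10.1).

For mixtures we obtain the following, with no assumption on the intermediate distributions.

**Theorem 1.2 (mixture priors, informal).** *Let the prior on $\mathbb R^d$ be within a constant factor of an unknown mixture of $k$ log-concave distributions with polynomially bounded covariances and inverse covariances. Suppose we can sample it and evaluate its unnormalized density. Given a linear measurement $y\in\mathbb R^m$ of $\theta$ with gaussian noise and polynomial signal-to-noise ratio, the posterior can be sampled to average TV error $\varepsilon$ in polynomial time, using $\tilde O(mk/\varepsilon)$ prior samples.*

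The components need not be smooth or have the same shape. The running time does not depend on their weights, and is polylogarithmic in the distances between them. The formal statement, Theorem 9.6, also allows piecewise-affine decoders.

Appendix A shows that $\Omega(k/\varepsilon)$ prior samples are necessary and that worst-case data are exponentially hard. It also shows that ordinary tempering fails on this problem even for typical data.

Our guarantees are averages over data drawn from the model, so they do not contain the worst-case theorem of [GLR17]. If the actual law of the data has density at most $M$ with respect to the model's, the error bounds grow by a factor $M$. We do not determine here when particular models, such as clustering or topic models, shatter.

### 1.2 Prior work

Bounds for tempering on mixtures [WSH09a, GLR17, GLR18] and for sequential Monte Carlo [Sch12, MS22, LS24] assume mixing inside each mode. They also degrade as the weight of a mode becomes small along the path. For instance, the number of particles in [LS24] is polynomial in the inverse of the smallest weight at any level. Other recent results [HIS25, Son26] make structural assumptions on the potential.

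Two works are closest to ours in generality. Huang, Mohanty, Rajaraman and Wu [HMRW24] show that annealing succeeds under weak Poincaré inequalities, which require one cluster to carry almost all the mass at each level. They, and Koehler, Lee and Vuong [KLV24], handle several modes when samples from the target itself are given.

For inverse problems, Xun, Gupta and Price [XGP25] anneal through noisier copies of the measurement. They prove average-case guarantees for strongly log-concave priors, and for locally log-concave priors given a warm start. We use their path in Section 9. They tolerate score error, which we do not study. For general priors the problem is cryptographically hard [GJP+24].

The algorithm we analyze is due to Gilks and Berzuini [GB01] and Chopin [Cho02]. Several ingredients of the proof are also known:

- Expansion of small sets was used as a condition for "go with the winners" optimization [AV94] by Dimitriou and Impagliazzo [DI98].
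- Section 5 combines repeated removal of sparse cuts, as in [KVV04], with the usual derivation of a Nash inequality from an isoperimetric profile [GMT06].
- Spectral gaps that ignore a small part of the space appear in [Atc19].
- The error decomposition in Section 7 is a truncated form of the standard one [Del04].
- The principle that Bayesian updates do not amplify errors on average is familiar from filter stability [COC99].

The main new step is Lemma 6.2. It uses the martingale property to bound the variance of the algorithm without any balance condition.

## 2 Preliminaries

### 2.1 Markov chains

The state space $\Omega$ is a standard Borel space, and $p(h)=\int h\,dp$. All chains are reversible and lazy, that is, $P=(I+P')/2$ with $P'$ reversible for $p$. The flow $Q(dx,dx')=p(dx)P(x,dx')$ is symmetric, and the Dirichlet form is
$$\mathcal E(h)=p\big(h\,(I-P)h\big)=\tfrac12\iint (h(x)-h(x'))^2\,Q(dx,dx').$$
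The spectrum of $P$ lies in $[0,1]$, where $\lambda^{2T}(1-\lambda)\le 1/(2T)$. Hence
$$\mathcal E(P^Th)\le \frac{p(h^2)}{2T}.\tag{1}$$

**Definition 2.1.** A set $S$ is a **$(k,\phi)$-trap** if $p(S)<1/k$ and $Q(S,S^c)<\phi\,p(S)$. The **shattered mass** $\mathrm{sh}_{k,\phi}(p,P)$ is the supremum of $\sum_jp(S_j)$ over finite families of disjoint $(k,\phi)$-traps.

Definitions of shattering vary, and some also require the clusters to be far apart. Ours uses only mass and conductance, so it makes sense for any chain.

**Definition 2.2.** The pair $(p,P)$ satisfies a **$(k,\tau)$-Nash inequality with cutoff** $s:\Omega\to[0,1]$ if there is a function $\kappa\ge0$ with $p(\kappa)\le k$ such that, for all bounded $h\ge0$,
$$p(sh^2)\le \tau\,\mathcal E(h)+p(h)\,p(\kappa h).\tag{2}$$

For example, suppose $\lambda_{k+1}(I-P)\ge1/\tau$. This is the kind of eigenvalue gap proved for mixtures in [GLR17]. Let $e_1,\dots,e_k$ be the bottom eigenfunctions. Since $p(he_i)^2\le p(h)p(he_i^2)$, inequality (2) holds with $s=1$ and $\kappa=\sum_ie_i^2$.

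### 2.2 Overview of sequential Bayesian updating

Given $\theta=x$ and the earlier observations, $y_t$ has density $\ell_t(x)=\ell_t(y_t\mid x,y_1,\dots,y_{t-1})$ with respect to a fixed $\sigma$-finite measure. Put
$$Z_t=p_0(\ell_1\cdots\ell_t),\qquad p_t=\frac{\ell_1\cdots\ell_t}{Z_t}\,p_0,\qquad g_t=\frac{Z_{t-1}}{Z_t}\,\ell_t .$$
Thus $Z_t$ is the marginal likelihood and $p_t=g_t\,p_{t-1}$.

Objects that depend on the data are assumed to do so measurably. An object is *known at time $t$* if it depends on the data only through $y_1,\dots,y_t$. The chain $P_t$ is known at time $t$, and we write $Q_t$ for its flow. If a function $u\ge0$ is known at time $t$, then by the definition of the posterior,
$$\mathbb E\,p_{t'}(u)=\mathbb E\,u(\theta)=\mathbb E\,p_t(u)\qquad\text{for all }t'\ge t.\tag{3}$$

## 3 Our algorithm

**Algorithm 1 (resample-move sequential Monte Carlo).** The parameters are the number of particles $N$ and the number of steps $T$.

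1. Draw $X_0^1,\dots,X_0^N$ independently from $p_0$, and set $\hat Z_0=1$.
2. For $t=1,\dots,n$:
   - Set $\hat Z_t=\hat Z_{t-1}\cdot\frac1N\sum_j\ell_t(X_{t-1}^j)$.
   - Independently for each $j$, choose $i$ with probability proportional to $\ell_t(X_{t-1}^i)$, or uniformly if all these vanish. Run $T$ steps of $P_t$ from $X_{t-1}^i$ to get $X_t^j$.
3. Output $X_n^1$.

Let $q$ be the law of the output given the data, and let $\eta_t=\frac1N\sum_j\delta_{X_t^j}$. Define $\mathrm{Err}$ to be the largest of
$$\mathbb E\,\mathrm{TV}(q,p_n),\qquad \sup_{f:\Omega\to[0,1]}\mathbb E\big(\eta_n(f)-p_n(f)\big)^2,\qquad \mathbb P\Big(\max_t\big|\hat Z_t/Z_t-1\big|>\tfrac12\Big).$$

**Theorem 3.1 (Main theorem).** *Let $k,C\ge1$ and $\phi\in(0,1]$. For every model and all chains $P_t$, Algorithm 1 with $T\ge32C/\phi^2$ satisfies*
$$\mathrm{Err}\le \frac{144\,nCk}{N}+64\sum_{t=1}^n\mathbb E\,\mathrm{sh}_{k,\phi}(p_t,P_t)+32\sum_{t=1}^n\mathbb P\big(g_t(\theta)>C\big).$$

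The last term is small when no single observation is too informative. For an alphabet of size $A$ we have $g_t\le1/\mathbb P(y_t\mid y_1,\dots,y_{t-1})$, and therefore
$$\mathbb P\big(g_t(\theta)>C\big)\le A/C.\tag{4}$$
An observation with gaussian noise can be split into pieces for which $C=e$ suffices (Lemma 9.5).

**Corollary 3.2 (Hardness implies shattering).** *Consider models indexed by a size parameter $d$, with $n,A\le\mathrm{poly}(d)$. Suppose that sampling $p_0$, evaluating $\ell_t$ and running a step of $P_t$ take polynomial time. If*
$$\sum_t\mathbb E\,\mathrm{sh}_{k,1/k}(p_t,P_t)\le\frac1{200},$$
*then the posterior can be sampled to average TV error $1/2$ in time $k^3\,\mathrm{poly}(d)$.*

So if this task needs super-polynomial time, then for every polynomial $k$ and infinitely many $d$, some $p_t$ has expected shattered mass above $1/(200n)$. If it needs exponential time, the traps can be taken to have exponentially small mass and conductance.

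## 4 Overview of proof

**Removing the traps (Section 5).** We delete small sets with small boundary until none is left. The deleted mass is at most twice the shattered mass. In the remainder all small sets expand, which gives a Nash inequality. The chain may still be very far from mixing.

**Running the chain backwards (Section 6).** Start from a sample of $p_n$ and apply $P_n^T,P_{n-1}^T,\dots$ in turn. The variance of Algorithm 1 is governed by the density of this process with respect to $p_t$. For a fixed target, that density can be exponentially large, because the process can be stuck in a mode whose weight shrinks.

We kill the process when it lands in a deleted set. That set is known at time $t$, so by (3) the process is on average no more likely to be there than a sample of $p_t$ is. The Nash inequality keeps the density of the survivors bounded in $L^2$, uniformly in $t$.

**Passing to finitely many particles (Section 7).** The error of the algorithm is a martingale in the particles, plus a small term from the killing. We also need $\hat Z_t/Z_t$ to stay near $1$. For this we use that $\hat Z_t/Z_t$ is a martingale in a second filtration, in which the data are revealed gradually.

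## 5 Removing the traps

**Lemma 5.1.** *For every $(p,P)$ there is a set $B$ with $p(B)\le2\,\mathrm{sh}_{k,\phi}(p,P)$ such that a $(2k,32/\phi^2)$-Nash inequality holds with cutoff $\mathbf 1_{B^c}$ and $\kappa=2k$. The set $B$ depends measurably on $(p,P)$.*

*Proof.* Fix a countable algebra generating the Borel sets. List its members as $A_1,A_2,\dots$, with each appearing infinitely often. Every Borel set can be approximated in $p$-measure by members of the algebra, and
$$|Q(S,S')-Q(A,A')|\le p(S\triangle A)+p(S'\triangle A').\tag{5}$$
In particular, the supremum defining $\mathrm{sh}_{k,\phi}$ can be restricted to this algebra, so it is measurable.

*Construction.* Let $\gamma=\phi/4$ and $B_0=\emptyset$. At step $j$, put $S_j=A_j\setminus B_{j-1}$, and accept $S_j$ if
$$p(S_j)<1/k\qquad\text{and}\qquad Q\big(S_j,(B_{j-1}\cup S_j)^c\big)<\gamma\,p(S_j).\tag{6}$$
Set $B_j=B_{j-1}\cup S_j$ if it is accepted, and $B_j=B_{j-1}$ otherwise. Let $B=\bigcup_jB_j$. This construction is measurable in $(p,P)$.

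*The mass of $B$.* The following sums are over accepted sets. By symmetry of $Q$,
$$\sum_jQ(S_j,B_{j-1})=\sum_{i<j}Q(S_i,S_j)\le\sum_iQ(S_i,B_i^c).$$
Therefore
$$\sum_jQ(S_j,S_j^c)\le2\sum_jQ(S_j,B_j^c)\le\tfrac\phi2\,p(B).$$
So the accepted sets that are not $(k,\phi)$-traps have total mass at most $p(B)/2$. The others are disjoint traps, which gives $p(B)\le2\,\mathrm{sh}_{k,\phi}(p,P)$.

*Expansion outside $B$.* We claim that
$$Q(S,B^c\setminus S)\ge\gamma\,p(S)\qquad\text{whenever }S\subseteq B^c\text{ and }p(S)<1/k.\tag{7}$$
Suppose $S$ violates this. Then the strict inequalities (6) hold with $(S,B)$ in place of $(S_j,B_{j-1})$. By (5), there is $\alpha\in(0,p(S))$ such that they still hold after each set is changed on mass at most $\alpha$.

Choose $j$ with $p(A_j\triangle S)\le\alpha$ and $p(B\setminus B_{j-1})\le\alpha$. Since $S_j\triangle S\subseteq A_j\triangle S$, the set $S_j$ is accepted, and so $A_j\subseteq B$. But $A_j$ meets $S\subseteq B^c$, a contradiction.

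*The Nash inequality.* Let $h\ge0$ be bounded, with $p(h)>0$. Put $a=k\,p(h)$ and $u=(h-a)_+\mathbf 1_{B^c}$. By Markov's inequality $p(h>a)<1/k$, so (7) applies to every set $\{u^2>z\}$ with $z\ge 0$. Integrating over $z$ and using Cauchy–Schwarz,
$$\gamma\,p(u^2)\le\tfrac12\iint_{B^c\times B^c}|u(x)^2-u(x')^2|\,Q(dx,dx')\le\sqrt{2\,\mathcal E(h)\,p(u^2)}.$$
Here we used $|u(x)-u(x')|\le|h(x)-h(x')|$ on $B^c\times B^c$. Thus $p(u^2)\le2\mathcal E(h)/\gamma^2$. Finally $h^2\le(h-a)_+^2+2ah$, so
$$p(\mathbf 1_{B^c}h^2)\le\frac{32}{\phi^2}\,\mathcal E(h)+2k\,p(h)^2.\qquad\square$$

## 6 Running the chain backwards

**Assumptions 6.1.** Let $k,C\ge1$. For $1\le t\le n$, the pair $(p_t,P_t)$ satisfies a $(k,\tau)$-Nash inequality with functions $s_t,\kappa_t$ known at time $t$. The number of steps satisfies $T\ge C\tau$.

Write $K_t=P_t^T$ and $a_t=s_t\mathbf 1\{g_t\le C\}$, and let
$$\delta=\sum_{t=1}^n\Big(\mathbb E[1-s_t(\theta)]+\mathbb P(g_t(\theta)>C)\Big).$$
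By (3), $\sum_t\mathbb E\,p_t(1-a_t)\le\delta$. Define
$$\psi_n=1,\qquad\psi_{t-1}=a_t\,g_t\,K_t\psi_t .$$
These functions are bounded by $C^n$, and they depend on all of the data. The measure $\psi_tp_t$ is the law of the killed backward process.

**Lemma 6.2.** *Under Assumptions 6.1,*
$$\sum_{t=1}^n\mathbb E\,p_t\big((1-a_t)K_t\psi_t\big)\le\delta,\qquad\text{and}\qquad\mathbb E\,p_t(\psi_t^2)\le2Ck\quad\text{for }0\le t\le n.$$

*Proof.* We first show that for every $u\ge0$ known at time $t$,
$$\mathbb E\,p_t(u\,\psi_t)\le\mathbb E\,p_t(u).\tag{8}$$
This is clear for $t=n$. Suppose it holds for some $t\ge1$. If $u$ is known at time $t$, then so is $K_tu$. Reversibility and (8) give
$$\mathbb E\,p_t(u\,K_t\psi_t)=\mathbb E\,p_t(\psi_t\,K_tu)\le\mathbb E\,p_t(K_tu)=\mathbb E\,p_t(u).\tag{9}$$
If $u$ is known at time $t-1$, then (9) and (3) give
$$\mathbb E\,p_{t-1}(u\,\psi_{t-1})=\mathbb E\,p_t(u\,a_tK_t\psi_t)\le\mathbb E\,p_t(u)=\mathbb E\,p_{t-1}(u).$$
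This completes the induction. Taking $u=1-a_t$ in (9) proves the first claim.

For the second claim, note that $p_{t-1}(\psi_{t-1})=p_t(a_tK_t\psi_t)\le p_t(\psi_t)$. Hence $p_t(\psi_t)\le1$ for all $t$ and all data. Let $h=K_t\psi_t$, so that $p_t(h)\le1$. Using $g_ta_t^2\le Cs_t$, then (2) and (1),
$$p_{t-1}(\psi_{t-1}^2)=p_t(g_ta_t^2h^2)\le C\,p_t(s_th^2)\le\frac{C\tau}{2T}\,p_t(\psi_t^2)+C\,p_t(\kappa_t\,K_t\psi_t).$$
By (9) with $u=\kappa_t$, the last term has expectation at most $Ck$. So $v_t=\mathbb E\,p_t(\psi_t^2)$ satisfies $v_n=1$ and $v_{t-1}\le v_t/2+Ck$. It follows that $v_t\le2Ck$. $\square$

## 7 Passing to finitely many particles

**Theorem 7.1.** *Under Assumptions 6.1, $\mathrm{Err}\le72\,nCk/N+32\,\delta$.*

*Proof.* Let $W_t=\hat Z_t/Z_t$ and $\nu_t=W_t\eta_t$, so that $W_t=\nu_{t-1}(g_t)$. Put
$$\varepsilon_0=\frac{9nCk}{2N}+2\delta.$$
We show that $\mathrm{Err}\le16\varepsilon_0$.

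**Step 1: two filtrations.** Let $\mathcal G_t$ be generated by all the data and the particles of stages $0,\dots,t$. Let $\mathcal G_{-1}$ be generated by the data alone. Then $W_t$ is $\mathcal G_{t-1}$-measurable, and the particles of stage $t$ are i.i.d. given $\mathcal G_{t-1}$. For any bounded $h$, possibly depending on the data,
$$\mathbb E[\nu_t(h)\mid\mathcal G_{t-1}]=\nu_{t-1}(g_tK_th),\qquad \mathrm{Var}(\nu_t(h)\mid\mathcal G_{t-1})\le\frac{W_t}N\,\mathbb E[\nu_t(h^2)\mid\mathcal G_{t-1}].\tag{10}$$
For $t=0$ the conditional mean is $p_0(h)$. By induction,
$$\mathbb E[\nu_t(h)\mid y_1,\dots,y_n]=p_t(h).\tag{11}$$
This extends to all $h\ge0$ by monotone convergence.

Let $\mathcal H_t$ be generated by $y_1,\dots,y_t$ and the particles of stages $0,\dots,t$. Given $\mathcal H_{t-1}$, the observation $y_t$ has the predictive density $Z_t/Z_{t-1}$. So $\mathbb E[g_t(x)\mid\mathcal H_{t-1}]\le1$ for every $x$, and $W_t$ is an $\mathcal H$-supermartingale. Its mean is constant by (11), so it is an $\mathcal H$-martingale.

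Let $\sigma$ be the first $t$ with $|W_t-1|>1/2$, and let $\sigma=n+1$ if there is none. Put $\mathcal B=\{\sigma\le n\}$. The event $\{\sigma\le t\}$ belongs to both $\mathcal G_{t-1}$ and $\mathcal H_t$.

**Step 2: decomposing the error.** Let $|f|\le1$, where $f$ may depend on the data. Define $f_n=f$ and $f_{t-1}=a_tg_tK_tf_t$, so that $|f_t|\le\psi_t$. Put
$$J_t=\nu_t(f_t)-\mathbb E[\nu_t(f_t)\mid\mathcal G_{t-1}],\qquad\Gamma^f=\sum_{t=1}^n(\nu_{t-1}-p_{t-1})\big((1-a_t)\,g_tK_tf_t\big).$$
Since $p_t(f_t)=p_{t-1}(g_tK_tf_t)$, equation (10) gives $(\nu_t-p_t)(f_t)=J_t+(\nu_{t-1}-p_{t-1})(g_tK_tf_t)$. Summing over $t$,
$$\nu_n(f)-p_n(f)=\sum_{t=0}^nJ_t+\Gamma^f.\tag{12}$$
By (11) and Lemma 6.2, $\mathbb E|\Gamma^f|\le2\delta$.

Let $M^f=\sum_{t<\sigma}J_t$. This is a sum of $\mathcal G$-martingale differences, and $W_t\le3/2$ for $t<\sigma$. By (10), (11) and Lemma 6.2,
$$\mathbb E(M^f)^2\le\frac3{2N}\sum_{t=0}^n\mathbb E\,p_t(\psi_t^2)\le\frac{3}{2N}(2nCk+1)\le\frac{9nCk}{2N}.$$
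Thus
$$\mathbb E(M^f)^2+\mathbb E|\Gamma^f|\le\varepsilon_0.\tag{13}$$

**Step 3: the event $\mathcal B$.** Take $f=1$. Let $\zeta=\mathrm{sign}(W_\sigma-1)\mathbf 1_{\mathcal B}$ and $b=\mathbb E[|W_\sigma-1|\mathbf 1_{\mathcal B}]$. Then $\mathbb P(\mathcal B)\le2b$.

Optional stopping in $\mathcal H$ gives $b=\mathbb E[\zeta(W_n-1)]$. Since $\zeta\mathbf 1\{\sigma\le t\}$ is $\mathcal G_{t-1}$-measurable, the terms of (12) with $t\ge\sigma$ contribute nothing to this expectation. Hence
$$b=\mathbb E[\zeta(M^1+\Gamma^1)]\le\sqrt{2b\,\mathbb E(M^1)^2}+\mathbb E|\Gamma^1|\le\frac b2+\varepsilon_0 .$$
So $b\le2\varepsilon_0$. Using optional stopping once more,
$$\mathbb P(\mathcal B)\le4\varepsilon_0,\qquad\mathbb E[(1+W_n)\mathbf 1_{\mathcal B}]=\mathbb E[(1+W_\sigma)\mathbf 1_{\mathcal B}]\le10\varepsilon_0.\tag{14}$$
This bounds the third quantity in $\mathrm{Err}$.

**Step 4: posterior expectations.** On $\mathcal B^c$ the right side of (12) equals $M^f+\Gamma^f$. If $x=M+\Gamma$ and $|x|\le L$, then $x^2=xM+x\Gamma\le\frac12x^2+\frac12M^2+L|\Gamma|$, so $x^2\le M^2+2L|\Gamma|$. By (13), whenever $|f|\le1$ and $p_n(f)=0$,
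$$\mathbb E[(W_n-1)^2\mathbf 1_{\mathcal B^c}]\le\varepsilon_0,\qquad\mathbb E[\nu_n(f)^2\mathbf 1_{\mathcal B^c}]\le3\varepsilon_0.\tag{15}$$
On $\mathcal B^c$ we have $|\eta_n(f)|\le2|\nu_n(f)|$. So $\mathbb E\,\eta_n(f)^2\le4\varepsilon_0+12\varepsilon_0$. Applied to a $[0,1]$-valued function minus its posterior mean, this bounds the second quantity in $\mathrm{Err}$.

**Step 5: total variation.** Choose a set $S$ with $\mathrm{TV}(q,p_n)=q(S)-p_n(S)$. It can be chosen measurably in the data because $\Omega$ is standard Borel. Let $f=\mathbf 1_S-p_n(S)$. The particles are exchangeable and $\mathbb E\,\nu_n(f)=0$, so
$$\mathbb E\,\mathrm{TV}(q,p_n)=\mathbb E\,\eta_n(f)=\mathbb E[(1-W_n)\,\eta_n(f)].$$
The event $\mathcal B$ contributes at most $10\varepsilon_0$, by (14). On $\mathcal B^c$ the integrand is at most $2|W_n-1||\nu_n(f)|\le(W_n-1)^2+\nu_n(f)^2$, which contributes at most $4\varepsilon_0$, by (15). $\square$

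## 8 Proof of main theorem

*Proof of Theorem 3.1.* Apply Lemma 5.1 to each $(p_t,P_t)$. The resulting set is known at time $t$. Assumptions 6.1 therefore hold with $2k$ in place of $k$ and with $\tau=32/\phi^2$. By (3),
$$\mathbb E[1-s_t(\theta)]=\mathbb E\,p_t(1-s_t)\le2\,\mathbb E\,\mathrm{sh}_{k,\phi}(p_t,P_t).$$
Theorem 7.1 now gives the bound. $\square$

Theorem 1.1 follows from (4), with $C=64nA/\varepsilon$ and $N=\lceil288nCk/\varepsilon\rceil$.

For Corollary 3.2, take $C=400nA$ and $N=\lceil1440nCk\rceil$. The error is at most $0.1+0.32+0.08=1/2$, and the algorithm makes $O(nNT)=k^3\,\mathrm{poly}(d)$ oracle calls.

## 9 Mixtures of log-concave distributions

For mixtures we verify the Nash inequality directly, which gives better rates than passing through traps.

**Definition 9.1.** A probability density on $\mathbb R^d$ is a **$(k,r,R,\Delta)$-mixture** if it equals $\omega\sum_{i=1}^kf_i$, where $e^{-\Delta}\le\omega(x)\le1$ and each $f_i$ is integrable and log-concave. The covariance $\Sigma_i$ of the normalized $f_i$ must satisfy $\Sigma_i\succeq r^2I$ and $\mathrm{tr}\,\Sigma_i\le R^2$.

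The algorithm knows the four parameters but not the decomposition. The chain is the lazy Metropolis **ball walk**, which proposes $x+U$ with $U$ uniform in the ball of radius $\rho$. It needs only the unnormalized density.

We use two published facts, in which $c,c_0>0$ are universal constants.

**(F1)** [KLS95, LV07] Let $\mu$ be a log-concave probability measure whose covariance has trace at most $R^2$. For every measurable partition $S_1,S_2,S_3$ of $\mathbb R^d$,
$$\mu(S_3)\ge\frac cR\,\mathrm{dist}(S_1,S_2)\,\mu(S_1)\,\mu(S_2).$$

**(F2)** [LV07] A log-concave density $f$ with mean $0$ and covariance $I$ satisfies $f(v)\ge e^{-c_0d}\sup f$ for $|v|\le1/9$.

### 9.1 A Nash inequality for the ball walk

Call $\tilde f$ a **$\rho$-core** of $f$ if $\tilde f$ is log-concave and $\tilde f(x)\le f(x+v)$ for all $x$ and all $|v|\le\rho$.

**Lemma 9.2.** *Let $c_1=9(c_0+1)$. Let $f$ be integrable and log-concave with covariance $\Sigma\succeq r^2I$, and let $\rho<r/(c_1d)$. Then $f$ has a $\rho$-core with covariance at most $\Sigma$ and $\int\tilde f\ge(1-c_1d\rho/r)\int f$.*

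*Proof.* Translate so that the mean is $0$. Let $\lambda=9\rho/r$, and define $\tilde f((1-\lambda)z)=e^{-c_0d\lambda}f(z)$. For $|v|\le\rho$, log-concavity and (F2) give
$$f((1-\lambda)z+v)\ge f(z)^{1-\lambda}f(v/\lambda)^\lambda\ge e^{-c_0d\lambda}f(z).$$
So $\tilde f$ is a $\rho$-core. Its covariance is $(1-\lambda)^2\Sigma$, and $\int\tilde f/\int f=e^{-c_0d\lambda}(1-\lambda)^d\ge1-(c_0+1)d\lambda$. $\square$

**Lemma 9.3.** *Let $p=\omega\sum_{i\le k}f_i$ be a probability density, with $e^{-\Delta}\le\omega\le1$ and $f_i\ge0$. Let $\tilde f_i$ be a $\rho$-core of $f_i$ whose covariance has trace at most $R^2$, where $\rho\le R$. Then the ball walk satisfies a $(k,\tau)$-Nash inequality with $\tau=O(e^\Delta dR^2/\rho^2)$ and cutoff $s=\sum_i\tilde f_i/\sum_if_i$.*

*Proof.* Let $\mu$ be one normalized core, and let $X\sim\mu$ be independent of $U$. We first show that for bounded $h$,
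$$\mathrm{Var}_\mu(h)\le O(dR^2/\rho^2)\cdot V,\qquad V=\mathbb E\big(h(X+U)-h(X)\big)^2.\tag{16}$$

For a set $S$, let $\partial(S)$ be the probability that exactly one of $X$ and $X+U$ lies in $S$. Define
$$S_1=\{x\in S:\mathbb P(x+U\notin S)<\tfrac14\},\qquad S_2=\{x\notin S:\mathbb P(x+U\in S)<\tfrac14\},$$
and let $S_3$ be the rest. Then $\partial(S)\ge\mu(S_3)/4$. The laws of $x+U$ and $x'+U$ are within TV distance $\sqrt d\,|x-x'|/\rho$, so $\mathrm{dist}(S_1,S_2)\ge\rho/(2\sqrt d)$.

If $\mu(S_1)<\mu(S)/2$ or $\mu(S_2)<\mu(S^c)/2$, then $\mu(S_3)\ge\frac12\min(\mu(S),\mu(S^c))$. Otherwise we apply (F1). In both cases,
$$\partial(S)\ge\chi\min(\mu(S),\mu(S^c)),\qquad\chi=\frac{c'\rho}{\sqrt d\,R}\le1,$$
with $c'>0$ universal.

Subtract a constant so that $h$ has median $0$ under $\mu$. Integrating the last inequality over the level sets of $H=h|h|$ gives
$$\chi\,\mu(h^2)\le\mathbb E|H(X+U)-H(X)|\le2\sqrt{\mu(h^2)\,V}+V.$$
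Hence $\mu(h^2)\le6V/\chi^2$, which proves (16).

For $|v|\le\rho$ we have $\min(p(x),p(x+v))\ge e^{-\Delta}\sum_i\tilde f_i(x)$. The Dirichlet form of the ball walk therefore satisfies
$$\mathcal E(h)\ge\frac{e^{-\Delta}}4\sum_i\int\tilde f_i(x)\,\mathbb E\big(h(x+U)-h(x)\big)^2\,dx.$$
Let $\mu_i=\omega\tilde f_i\,dx$. Since $\omega\le1$ and $\mu_i\le p$, inequality (16) gives, for $h\ge0$,
$$p(sh^2)=\sum_i\Big(\min_{a\in\mathbb R}\mu_i\big((h-a)^2\big)+\frac{\mu_i(h)^2}{\mu_i(1)}\Big)\le\tau\,\mathcal E(h)+p(h)\sum_i\frac{\mu_i(h)}{\mu_i(1)}.$$
This is (2) with $\kappa=\sum_i\mu_i(1)^{-1}\,d\mu_i/dp$, and $p(\kappa)=k$. $\square$

**Theorem 9.4.** *Suppose each $p_t$ is a $(k,r,R,\Delta)$-mixture, and $\sum_t\mathbb P(g_t(\theta)>C)\le\varepsilon/100$, where $C\ge1$ and $\varepsilon\in(0,1)$. Then Algorithm 1 with the ball walk has $\mathrm{Err}\le\varepsilon$ for*
$$N=O\Big(\frac{nCk}\varepsilon\Big),\qquad T=O\Big(\frac{Ce^{3\Delta}n^2d^3R^2}{r^2\varepsilon^2}\Big).$$

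*Proof.* Take $\rho=\varepsilon re^{-\Delta}/(100c_1nd)$ and the cores from Lemma 9.2. Since $\sum_i\int f_i\le e^\Delta$,
$$p_t(1-s_t)=\int\omega\sum_i(f_i-\tilde f_i)\le\frac{e^\Delta c_1d\rho}r=\frac\varepsilon{100n}.$$
Now apply Lemma 9.3 and Theorem 7.1. $\square$

The decompositions at different times need not be related to each other.

### 9.2 Tempering by adding noise

Suppose there is a single observation $y=F(\theta)+\xi$, with $\xi\sim N(0,I_m)$. Other noise levels can be absorbed into $F$. Choose $0=\beta_0<\beta_1<\dots<\beta_n=1$. Following [XGP25], the algorithm generates
$$y_n=y,\qquad y_{t-1}=y_t+N\big(0,(\beta_{t-1}^{-1}-\beta_t^{-1})I\big)\quad(t=n,\dots,2).$$
A covariance computation shows that $\beta_t(y_t-F(\theta))$ is a Brownian motion sampled at the times $\beta_t$, independent of $\theta$. So $y_1,\dots,y_n$ form a model as in Section 2.2, with
$$p_t\propto L_t\,p_0,\qquad L_t(x)=\exp\big(-\tfrac{\beta_t}2|F(x)-y_t|^2\big),\qquad\ell_t\propto L_t/L_{t-1}.$$
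Ordinary tempering would use $y$ in place of $y_t$. The added noise makes each $p_t$ a true posterior.

**Lemma 9.5.** *Let $F$ be any measurable map with $\mathbb E|F(\theta)|^2\le D^2$. Let $\alpha\in(0,\frac12)$ and $j=\lceil\log_2(2/\alpha)\rceil$. Suppose*
$$\beta_1\le\frac\alpha{16D^2},\qquad\frac{\beta_t}{\beta_{t-1}}\le1+\frac1{32j(m+j)}\quad(t\ge2).$$
*Then $\mathbb P(g_t(\theta)>e)\le\alpha$ for every $t$. Such a sequence exists with $n=O\big(j(m+j)\log(2+D^2/\alpha)\big)$.*

*Proof.* Let $b=\beta_t-\beta_{t-1}$. Then $\beta_ty_t-\beta_{t-1}y_{t-1}=bF(\theta)+\sqrt b\,\xi_t$, where $\xi_t$ is standard gaussian and independent of $(\theta,y_1,\dots,y_{t-1})$. Consequently
$$\frac1{g_t(\theta)}=\int\exp\Big(\sqrt b\,\langle\xi_t,F(x)-F(\theta)\rangle-\tfrac b2|F(x)-F(\theta)|^2\Big)\,p_{t-1}(dx).$$
Let $M^2=\int|F(x)-F(\theta)|^2\,p_{t-1}(dx)$. By Jensen's inequality, $\ln g_t(\theta)\le\sqrt b\,M|G|+bM^2/2$, where $G\sim N(0,1)$ is independent of $M$.

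So $g_t(\theta)>e$ forces $\sqrt b\,M|G|>1/2$ or $bM^2>1$. Since $\mathbb E\,G^{2i}\le i^i$, Markov's inequality gives
$$\mathbb P(g_t(\theta)>e)\le2(4ib)^i\,\mathbb E\,M^{2i}\qquad\text{for every integer }i\ge1.$$
For $t=1$, take $i=1$ and use $\mathbb E\,M^2\le2D^2$.

For $t\ge2$, let $\theta'$ be a fresh sample from $p_{t-1}$. The pairs $(\theta',y_{t-1})$ and $(\theta,y_{t-1})$ have the same law. Therefore
$$\mathbb E\,M^{2j}\le\mathbb E|F(\theta')-F(\theta)|^{2j}\le4^j\,\mathbb E|F(\theta)-y_{t-1}|^{2j}\le\Big(\frac{4(m+j)}{\beta_{t-1}}\Big)^j.$$
Taking $i=j$ bounds the probability by $2\cdot2^{-j}\le\alpha$. $\square$

With this lemma, Theorem 3.1 applies with $C=e$ to any nonlinear model with gaussian noise. We now give a class of such models for which nothing needs to be assumed about the path.

### 9.3 Inverse problems

**Theorem 9.6.** *Let the prior be a $(k,r,R,\Delta)$-mixture, and let $y=F(\theta)+N(0,I_m)$. Suppose that on each set $\{f_i>0\}$, the map $F$ agrees with a $\Lambda$-Lipschitz affine map, and that $\mathbb E|F(\theta)|^2\le D^2$. Then for every $\varepsilon\in(0,1)$, Algorithm 1 samples the posterior to average TV error $\varepsilon$ using*
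$$\frac{mk}\varepsilon\cdot\mathrm{polylog}(m,D+2,1/\varepsilon)$$
*prior samples, and $k\cdot\mathrm{poly}\big(d,m,R/r,\Lambda R,e^\Delta,\log(D+2),1/\varepsilon\big)$ evaluations of $F$ and of the unnormalized prior density.*

This covers a linear $F$ with a mixture prior. It also covers a log-concave prior with a decoder $F$ that is affine on each of $k$ unknown convex cells.

*Proof.* Let $\alpha=\big(c_2\varepsilon/(m\ln(D+2))\big)^2$ for a small constant $c_2$, and use the sequence from Lemma 9.5. Then $n=m\cdot\mathrm{polylog}(m,D+2,1/\varepsilon)$ and $n\alpha\le\varepsilon/256$. Set
$$\rho=\frac\alpha{c_1e^\Delta d/r+\Lambda\sqrt m},\qquad R'=R\sqrt{e^\Delta/\alpha}.$$
Let $\hat f_i$ be the core of $f_i$ from Lemma 9.2, restricted to the ball of radius $R'$ about its mean. By Chebyshev's inequality,
$$\int\hat f_i\ge\big(1-c_1d\rho/r-\alpha e^{-\Delta}\big)\int f_i .$$

Put $\tilde L_t(x)=\exp\big(-\frac{\beta_t}2(|F(x)-y_t|+\rho\Lambda)^2\big)$. On the $\rho$-neighborhood of $\{\hat f_i>0\}$, the map $F$ is affine and $\Lambda$-Lipschitz. So $\hat f_i\tilde L_t$ is a $\rho$-core of $f_iL_t$, and it is supported in a ball of radius $R'$.

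By Lemma 9.3, the ball walk for $p_t$ satisfies a $(k,\tau)$-Nash inequality with $\tau=O(e^\Delta dR'^2/\rho^2)$ and cutoff
$$s_t=\frac{\sum_i\hat f_i}{\sum_if_i}\cdot\frac{\tilde L_t}{L_t}.$$
Both factors lie in $[0,1]$. Since $\theta\sim p_0$ and $\mathbb E\,\beta_t|F(\theta)-y_t|\le\sqrt m$,
$$\mathbb E[1-s_t(\theta)]\le\Big(\frac{e^\Delta c_1d\rho}r+\alpha\Big)+\Big(\rho\Lambda\sqrt m+\frac{\rho^2\Lambda^2}2\Big)\le3\alpha.$$
Theorem 7.1 now applies with $C=e$ and $\delta\le4n\alpha\le\varepsilon/64$. Taking $N=\lceil144enk/\varepsilon\rceil$ and $T=\lceil e\tau\rceil$ gives $\mathrm{Err}\le\varepsilon$.

Finally, $p_n$ is the posterior given $y$. Averaging $q$ over the auxiliary variables $y_1,\dots,y_{n-1}$ can only decrease the expected TV distance. $\square$

## 10 Shattering defeats the algorithm

Shattering does not imply hardness for all algorithms. Planted XOR-SAT, for example, is solved by Gaussian elimination [ZK16]. There is, however, a converse for Algorithm 1.

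Let $\Omega$ be finite. Suppose that for $x\ne x'$, the flow $Q_t(x,x')$ is a fixed concave function of $p_t$. This holds for Glauber dynamics on the hypercube. It also holds for Metropolis with a fixed symmetric proposal, where the flow is proportional to $\min(p_t(x),p_t(x'))$.

Let $\iota=\mathbb E[1-p_n(\theta)]$. This is small when the full data identify the parameter.

**Theorem 10.1.** *For all $k,\phi,N,T$ and every $1\le t_0\le n$,*
$$\mathbb P\Big(\min_t\hat Z_t/Z_t<\tfrac12\Big)\ge\mathbb E\,\mathrm{sh}_{k,\phi}(p_{t_0},P_{t_0})-\frac{2N}k-2nNT\phi-2\iota.$$

*Proof.* Choose disjoint traps $S_j$, known at time $t_0$, that attain the shattered mass. Let $S^*$ be the one containing $\theta$, or $\emptyset$ if there is none. By (3), $\mathbb P(S^*\ne\emptyset)=\mathbb E\,\mathrm{sh}_{k,\phi}(p_{t_0},P_{t_0})$.

The posterior is a martingale and the flows are concave in it. So for $t\ge t_0$,
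$$\mathbb E\,Q_t(S^*,\Omega\setminus S^*)\le\mathbb E\sum_jQ_t(S_j,S_j^c)\le\mathbb E\sum_jQ_{t_0}(S_j,S_j^c)\le\phi.\tag{17}$$

Given the data, the algorithm is independent of $\theta$. Hence (11) remains true when we also condition on $\theta$. By the same computation, the law of a particle after any number of steps of stage $t$, weighted by $W_t$, is $p_t$.

Let $\mathcal A$ be the event that $W_t\ge1/2$ for all $t$. If $\mathcal A$ occurs and $S^*\ne\emptyset$, then one of the following happens. We bound the probability of each, jointly with $\mathcal A$, using $\mathbf 1_{\mathcal A}\le2W_t$.

1. Some particle lies in $S^*$ at the end of stage $t_0$. The probability is at most $2N\,\mathbb E\,p_{t_0}(S^*)\le2N/k$.
2. One of the at most $nNT$ later moves enters $S^*$. By (17), the probability is at most $2nNT\phi$.
3. No final particle equals $\theta$, so that $\nu_n(\Omega\setminus\{\theta\})\ge1/2$. By (11), the probability is at most $2\iota$.

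Subtracting these three bounds from $\mathbb P(S^*\ne\emptyset)$ gives a lower bound on $\mathbb P(\mathcal A^c)$. $\square$

Theorems 3.1 and 10.1 together give a characterization.

**Corollary 10.2.** *Consider such models indexed by $d$, with $n,A\le\mathrm{poly}(d)$ and $\iota\le d^{-\omega(1)}$. The following are equivalent.*

1. *For every $c$ there are polynomial $N,T$ such that $\mathrm{Err}\le d^{-c}$ for large $d$.*
2. *For every $c$ there is a polynomial $k$ such that $\max_t\mathbb E\,\mathrm{sh}_{k,1/k}(p_t,P_t)\le d^{-c}$ for large $d$.*

## A Examples

### A.1 Ordinary tempering fails on typical data

Let $\theta=(a,x)\in\mathbb R\times\mathbb R^m$ and $y=x+N(0,I)$. The prior has two components of equal weight. In the wide one, $a$ is uniform on $[1,2]$ and $x\sim N(0,2I)$. In the narrow one, $a$ is uniform on $[-2,-1]$ and $x\sim N(0,I)$. Theorem 9.6 applies to this model.

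Ordinary tempering multiplies the prior by $e^{-\beta|x-y|^2/2}$. The component of variance $v$ then has mass proportional to
$$(1+\beta v)^{-m/2}\exp\Big(-\frac{\beta|y|^2}{2(1+\beta v)}\Big).$$
With probability $\frac12-o(1)$, the parameter comes from the wide component and $|y|^2=(3+o(1))m$. The log-odds of the wide component are then
$$\frac m2\Big(\ln\frac{1+\beta}{1+2\beta}+\frac{3\beta}{1+\beta}-\frac{3\beta}{1+2\beta}+o(1)\Big).$$
For large $m$, this is below $-0.04m$ at $\beta=1/4$ and above $0.04m$ at $\beta=1$. So the mode that carries almost all of the posterior is exponentially rare partway along the path.

Consider simulated tempering with polynomially many equally weighted levels that include $1/4$ and $1$, moves between adjacent levels, and spatial steps shorter than $2$. The set $\{a>0,\ \beta>1/4\}$ can be left only through $\{a>0,\ \beta=1/4\}$. The spectral gap is therefore $e^{-\Omega(m)}$.

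### A.2 Lower bounds for all algorithms

**Proposition A.1.** *Let $k\ge2$, $d\ge6$ and $\varepsilon\le1/40$. Consider Theorem 9.6 with $m=\Lambda=1$ and priors that are mixtures of $k$ uniform distributions on unit cubes.*

1. *An algorithm with average TV error at most $\varepsilon$ for all these priors needs more than $(k-1)/(40\varepsilon)$ prior samples or more than $2^{d-1}/10-1$ density evaluations.*
2. *For $k=2$, an algorithm with TV error below $1/4$ for every prior and every $y$ needs $\Omega(2^d)$ queries.*

*Proof.* Let $w=4\varepsilon$ and $L=2+2\sqrt{2\ln(1/w)}$. Draw $u_0,\dots,u_{k-1}$ independently and uniformly from $\{0,1\}^{d-1}$, and define the cubes
$$C_i=[Li,Li+1]\times\big(u_i+[0,1)^{d-1}\big).$$
Give $C_0$ weight $1-w$ and each other cube weight $w/(k-1)$. The observation is $y=\theta_1+N(0,1)$, which is independent of the $u_i$.

Let $\hat\imath\in\{0,\dots,k-1\}$ minimize $|y-L\hat\imath|$. Given the cube containing $\theta$, the index $\hat\imath$ is correct with probability at least $1-w$. Let $S=C_{\hat\imath}$ if $\hat\imath\ge1$, and $S=\emptyset$ otherwise. Then $\mathbb P(\theta\in S)\ge0.9w$ and $\mathbb P(\hat\imath\ge1)\le2w$.

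Suppose an algorithm stays within both budgets in part 1, and fix $y$ with $\hat\imath\ge1$. Some prior sample comes from $S$ with probability at most $1/10$. If none does, the algorithm learns nothing about $u_{\hat\imath}$ except that its queries have missed $S$, until one of them hits. By a union bound, its queries and its output then hit $S$ with probability at most $1/10$.

So the output lies in $S$ with overall probability at most $0.2\cdot2w$. Averaging over the $u_i$ and $y$,
$$\mathbb E\big[p(S\mid y)-q(S\mid y)\big]\ge0.9w-0.4w=2\varepsilon.$$
This proves part 1.

The integrand vanishes outside an event of probability at most $2w$, and its mean is at least $w/2$. So it is at least $1/4$ for some prior and some $y$. Taking $k=2$ and $\varepsilon=2^{-d}$ proves part 2. $\square$
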